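\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist{nosep}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\Cd}{\mathcal{C}}

\begin{document}

\title{Nash Equilibria of the Clustering Balance Game\\ Are Coarsely One-Dimensional}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the large-scale shape of the Nash equilibria of the signed network formation game of Cisneros-Velarde and Bullo. In this game, pairs of agents in a complete undirected network choose between friendship and enmity so as to reduce cognitive dissonance. By Davis' theorem, a network without dissonance is a union of friendship cliques. We prove a counterpart for equilibria: every connected component of the friendship graph lies within distance $22$ of a single shortest path. Away from its ends, a long component is close to a chain of cliques. As the diameter tends to infinity, the possible distributions of agents along the chain are exactly those with a concave density. With $n$ agents, the largest diameter of a component is $(12n)^{1/3}+O(1)$. At small distances equilibria are far less rigid: there are $2^{\Theta(n^2)}$ of them, and their largest fraction of dissonant triads tends to $4/9$. Our counting construction also shows that Heider's structural balance has $2^{\Theta(n^2)}$ strict jammed states, improving the lower bound $2^{\Omega(n\log n)}$.
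\end{abstract}

\section{Introduction}

\subsection{Problem description}

Balance theory derives the global organization of a society from rules about groups of three people. Suppose that every two agents are either friends or enemies. If all triads obey the four rules of \citet{Heider}, the agents form at most two hostile cliques \citep{CH}. This configuration is called \emph{structural balance}. If the rule ``the enemy of my enemy is my friend'' is dropped, they form any number of hostile cliques \citep{Davis}. This is \emph{clustering balance}.

Both theorems assume that no dissonant triad is left. Agents who revise one relationship at a time need not get that far. They stop at a local minimum of the dissonance, which game theorists call a Nash equilibrium and physicists, when it is unbalanced, a \emph{jammed state} \citep{AKR,MSK}. To know what balance theory predicts about such agents, one needs a structure theorem for local minima.

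\citet{CVB} introduced a game in which this question can be asked for clustering balance. They proved that best responses always lead to a Nash equilibrium, that every equilibrium is balanced when there are at most five agents, and that this fails from six agents on. Their unbalanced example consists of three cliques in a row, with the middle one friendly to the other two. They left the general equilibrium undescribed. One might expect groups of friends to overlap in any pattern, such as a ring, a tree or a lattice. We show that on a large scale the row is the only pattern.

\subsection{Statement of contribution}

All our results concern complete undirected networks. Distances are measured along friendships.

Our main contribution is a structure theorem that holds for every Nash equilibrium. Each component of the friendship graph lies within distance $22$ of one shortest path. Its agents can be given integer positions whose differences equal their distances up to an additive constant (Theorem~\ref{thm:line}). Far from the two ends, agents with equal or consecutive positions are almost all friends (Theorem~\ref{thm:layers}). As the diameter tends to infinity, the possible limiting distributions of the rescaled positions are exactly those with a concave density (Theorem~\ref{thm:limit}). The largest diameter with $n$ agents is $(12n)^{1/3}+O(1)$ (Theorem~\ref{thm:diam}). Thus a long component resembles a political spectrum, with two ends, no side branches and a single-peaked population, although the game contains no opinions and no underlying space. The best-response dynamics produces this structure from every initial network, and arbitrarily long spectra are attractors that withstand a positive density of errors (Theorem~\ref{thm:dyn}).

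Our second contribution concerns components of small diameter, which these theorems do not restrict. The game has $2^{\Theta(n^2)}$ strict equilibria, and almost all of them are far from clustering balance (Theorem~\ref{thm:count}). The largest fraction of dissonant triads in an equilibrium is $4/9+o(1)$ (Theorem~\ref{thm:worst}). The count carries over to structural balance (Theorem~\ref{thm:heider}). We also show that one-dimensionality belongs to the exact weights used in the game. Changing them in one direction bounds the diameter, and changing them in the other allows every shape (Theorem~\ref{thm:weights}).

We now compare these results with earlier work. \citet{vdR} studied games for both notions of balance and obtained convergence to balance by allowing noise and simultaneous changes of several relationships. Local minima under single changes have mostly been studied for structural balance. \citet{AKR} discovered jammed states and found about $3^n$ of them. \citet{MSK} showed that at most half of the triads of a jammed state are unbalanced, that Paley graphs give equality, and that every signed complete graph decomposes into cliques of interchangeable agents. Theorem~\ref{thm:worst} is the analogue of their extremal result. \citet{CSZPT} constructed $2^{\Omega(n\log n)}$ jammed states from cliques placed on a circle. To our knowledge this was the best lower bound, and Theorem~\ref{thm:heider} replaces its exponent by one of optimal order. A single axis also emerges in the opinion model of \citet{DVZ}, by the unrelated mechanism of repeated averaging.

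A second relevant line of work is in graph theory. Our structure theorem uses only that the neighborhoods of two friends have Jaccard similarity at least $1/2$. \citet{GRS} used lower bounds on this similarity to extract dense clusters from graphs with many triangles. \citet{JL} showed that triangles give lower bounds on Ollivier's Ricci curvature. \citet{HM} proved that an infinite graph with nonnegative curvature, edge weights bounded below and two ends of infinite volume is quasi-isometric to a line. Curvature alone does not limit the dimension of a finite graph, as discrete tori show. Our graphs are finite, their degrees are arbitrary, and our constants are absolute. The proofs use none of these results.

\section{Preliminary modeling}

There are $n\ge3$ agents. An \emph{appraisal network} assigns a sign $x_{ij}=x_{ji}\in\{-1,+1\}$ to every pair of distinct agents, who are \emph{friends} if $x_{ij}=+1$ and \emph{enemies} otherwise. Among the $n-2$ agents other than $i$ and $j$, let $P_{ij}$, $M_{ij}$ and $\lambda_{ij}$ be the numbers who are friends with both, with exactly one, and with neither of $i$ and $j$.

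\begin{definition}[Friendship graph]
The \emph{friendship graph} has the agents as vertices and the pairs of friends as edges. Neighbors, paths, cycles, components and the distance $d$ refer to this graph. We write $B(u)$ for the set consisting of $u$ and its friends, and $D(u)=|B(u)|$. A \emph{geodesic} is a shortest path, and $I(u,v)$ is the set of vertices that lie on some geodesic from $u$ to $v$.
\end{definition}

\begin{definition}[Dissonance and clustering balance]
A triad is \emph{dissonant} if exactly two of its appraisals are positive. The \emph{cognitive dissonance function} $\Cd$ counts the dissonant triads. A network has \emph{clustering balance} if all its components are cliques, which is equivalent to $\Cd=0$ \citep{Davis}.
\end{definition}

\begin{definition}[Chains of cliques]
The \emph{chain} with positive integer sizes $a_0,\dots,a_L$ consists of disjoint blocks $A_0,\dots,A_L$ with $|A_j|=a_j$. Two agents are friends if their blocks are equal or consecutive, and enemies otherwise. We set $a_j=0$ for all other $j$.
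\end{definition}

The symbol $\sd$ denotes symmetric difference. Constants in $O(\cdot)$ are absolute unless a subscript says otherwise.

\section{Game theoretical formulation and static analysis}

\begin{definition}[The game and its equilibria]\label{def:game}
The players are the pairs of agents. Player $\{i,j\}$ chooses $x_{ij}$ and has utility
\[
u_{ij}=x_{ij}(P_{ij}-M_{ij}).
\]
A network is a \emph{Nash equilibrium network} if $u_{ij}\ge0$ for all pairs. It is \emph{strict} if $u_{ij}>0$ for all pairs.
\end{definition}

Reversing $x_{ij}$ changes $\Cd$ by exactly $u_{ij}$. Hence the Nash equilibrium networks are the local minima of $\Cd$.

\begin{remark}
These networks are the absorbing states of the dynamics of \citet{CVB}, and the ones given by their characterization of equilibria. Their payoff formula contains an extra term $\lambda_{ij}$ when $x_{ij}=+1$ and $M_{ij}=0$. Read literally, it removes the equilibria with two or more friendless agents and changes no others. Our examples have at most one friendless agent, so our results about equilibria hold under either reading.
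\end{remark}

Lemmas~\ref{lem:local}--\ref{lem:fork} and Lemma~\ref{lem:volume} concern an arbitrary Nash equilibrium network.

\begin{lemma}[Local inequalities]\label{lem:local}
If $u$ and $v$ are friends, then
\begin{equation}\label{eq:edge}
|B(u)\cap B(v)|\ge |B(u)\sd B(v)|+2 .
\end{equation}
In particular, $|B(u)\cup B(v)|<2|B(u)\cap B(v)|$ and $D(v)\le 2D(u)$. For a path $u,w,z$, let $n_{abc}$ be the number of agents whose indicators of membership in $B(u),B(w),B(z)$ are $a,b,c$. Then
\begin{equation}\label{eq:two}
2n_{111}\ge 4+n_{100}+n_{001}+2n_{010}+2n_{101}.
\end{equation}
\end{lemma}
\begin{proof}
For friends, $P_{uv}=|B(u)\cap B(v)|-2$ and $M_{uv}=|B(u)\sd B(v)|$, which gives \eqref{eq:edge}. For the two edges of the path, \eqref{eq:edge} reads
\begin{align*}
n_{111}+n_{110}&\ge n_{100}+n_{101}+n_{010}+n_{011}+2,\\
n_{111}+n_{011}&\ge n_{001}+n_{101}+n_{010}+n_{110}+2.
\end{align*}
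Their sum is \eqref{eq:two}.
\end{proof}

Let $\gamma=(v_0,\dots,v_L)$ be a geodesic. The \emph{trace} of an agent $w$ on $\gamma$ is the set $\{i: w\in B(v_i)\}$. It is contained in three consecutive integers. We call $w$ \emph{irregular} if its trace has one or two elements. For $1\le j\le L-1$, put
\[
T_j=B(v_{j-1})\cap B(v_j)\cap B(v_{j+1}),\qquad t_j=|T_j|,
\]
and let $e_j$ be the number of irregular agents whose trace contains exactly one of $j-1,j,j+1$. For all other $j$, put $T_j=\emptyset$ and $t_j=0$. The sets $T_j$ are disjoint, and any member of $T_j$ can replace $v_j$ on $\gamma$.

\begin{lemma}[Concavity along geodesics]\label{lem:concave}
For $1\le j\le L-1$,
\begin{equation}\label{eq:sigma}
\sigma_j:=2t_j-t_{j-2}-t_{j+2}\ge 4+e_j .
\end{equation}
Thus $t$ is concave on each parity class of $\{-1,\dots,L+1\}$, and it vanishes at both ends of the class. If $1\le i\le i'\le L-1$ have equal parity, then
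\begin{equation}\label{eq:ratio}
\frac{L-i'}{L-i}\,t_i\le t_{i'}\le\frac{i'}{i}\,t_i .
\end{equation}
\end{lemma}
\begin{proof}
Apply \eqref{eq:two} to $v_{j-1},v_j,v_{j+1}$. Here $n_{111}=t_j$, and $n_{100}+n_{010}+n_{001}=t_{j-2}+t_{j+2}+e_j$. This gives \eqref{eq:sigma}. The parity class of $i$ starts at some $a\in\{-1,0\}$, so concavity gives $t_{i'}\le t_i(i'-a)/(i-a)\le t_ii'/i$. Reversing the geodesic gives the other half of \eqref{eq:ratio}.
\end{proof}

The next two lemmas exclude rings and forks. They resemble the classical argument that a graph of spectral radius less than two contains no cycle and no extended Dynkin diagram \citep{Smith}, with sizes of common neighborhoods in the role of the Perron vector.

\begin{lemma}[No rings]\label{lem:ring}
The edge set of every cycle is a sum, modulo two, of cycles of length at most five.
\end{lemma}
\begin{proof}
Let $(v_i)$ be a cycle of length at least six, indexed cyclically. Suppose that $d(v_{i-1},v_{i+2})=3$ for all $i$, and put $C_i=B(v_i)\cap B(v_{i+1})$. Then $C_{i-1}$ and $C_{i+1}$ are disjoint subsets of $B(v_i)\cup B(v_{i+1})$. By Lemma~\ref{lem:local}, $|C_{i-1}|+|C_{i+1}|<2|C_i|$. Summing over $i$ gives a contradiction.

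Hence some $v_{i-1}$ and $v_{i+2}$ are joined by a path of length at most two. This path splits the cycle into two shorter closed walks. Modulo two, each of them is a sum of shorter cycles, and the lemma follows by induction.
\end{proof}

\begin{lemma}[No forks]\label{lem:fork}
Let $(v_{-8},\dots,v_8)$ be a geodesic and let $d(z,v_0)=2$. Then some common neighbor of $z$ and $v_0$ lies in $I(v_{-2},v_2)$.
\end{lemma}
\begin{proof}
We use $T_j,t_j,e_j,\sigma_j$ for this geodesic, with the shifted indices. Put $I=I(v_{-2},v_2)$ and $W=B(v_0)\cap B(z)\neq\emptyset$, and suppose that $W\cap I=\emptyset$.

The sets $T_{-1},T_0,T_1$ lie in $B(v_0)\cap I$. Hence they miss $B(z)$, and every member of $W$ is irregular. For $w\in W$, the distances $d(w,v_{-2})$ and $d(w,v_2)$ are at most three, and their sum is at least five. Therefore $W=W^-\cup W^+$, where
\[
W^\pm=\{w\in W: d(w,v_{\pm2})=3\}.
\]
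Let $w\in W^-$. Its trace contains $0$ but neither $-1$ nor $-2$, so $w$ is counted by $e_{-1}$. Moreover, $B(w)$ misses $T_{-1}$, because $T_{-1}\subseteq B(v_{-2})$. For the path $v_0,w,z$ we thus have $n_{100}\ge t_{-1}$ and $n_{111}\le|W|$. The same reasoning applies to $W^+$. By \eqref{eq:two} and \eqref{eq:sigma}, for each choice of sign,
\begin{equation}\label{eq:W}
|W^\pm|\le\sigma_{\pm1},\qquad\text{and}\qquad t_{\pm1}<2|W|\quad\text{if }W^\pm\ne\emptyset .
\end{equation}

The sequence $t_{-9},t_{-7},\dots,t_7,t_9$ is concave and vanishes at its ends. Hence $t_{\pm3}\ge\frac34t_{\pm1}$ and $t_{\mp1}\ge\frac45t_{\pm1}$. It follows that
\[
\sigma_{\pm1}\le\tfrac9{20}t_{\pm1},\qquad
\sigma_{-1}+\sigma_1=t_{-1}+t_1-t_{-3}-t_3\le\tfrac14(t_{-1}+t_1).
\]
If $W^+=\emptyset$, then \eqref{eq:W} gives $t_{-1}<2\sigma_{-1}\le\frac9{10}t_{-1}$, a contradiction. The case $W^-=\emptyset$ is symmetric. If both sets are nonempty, then
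\[
t_{-1}+t_1<4|W|\le4(\sigma_{-1}+\sigma_1)\le t_{-1}+t_1,
\]
again a contradiction.
\end{proof}

\begin{definition}[Positions and layers]\label{def:layers}
Let $K$ be a component of diameter $L$, and fix any geodesic $\gamma=(v_0,\dots,v_L)$ of length $L$ in $K$. The \emph{position} of $x\in K$ is $f(x)=d(v_0,x)$, and the $j$th \emph{layer} is $S_j=f^{-1}(j)$. An \emph{axis} is a geodesic from $v_0$ to $v_L$.
\end{definition}

\begin{theorem}[Equilibria are coarsely one-dimensional]\label{thm:line}
Let $K$ be a component of a Nash equilibrium network, with the notation of Definition~\ref{def:layers}. Every agent of $K$ is within distance $22$ of $\gamma$, and within distance $14$ if $L\ge23$. For all $x,y\in K$,
\begin{equation}\label{eq:distortion}
|f(x)-f(y)|\le d(x,y)\le|f(x)-f(y)|+56 .
\end{equation}
\end{theorem}
\begin{proof}
The claims are trivial for $L\le22$, so let $L\ge23$. Put
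\[
J=I(v_8,v_{L-8}),\qquad Z=\bigcup_{u\in J}B(u).
\]
Every $u\in J$ lies on an axis $\gamma'=(v_i')$ that agrees with $\gamma$ for $i\le8$ and for $i\ge L-8$. Call such an axis \emph{admissible}. We show that $Z$ is a thin tube that has no side exits and cannot be bypassed.

\medskip\noindent\emph{Step 1: if $u\in J\cap S_j$, there are two axes, one through $u$ and one through $v_j$, that agree at all positions other than $j$.}

Let $\gamma'$ be admissible. We first prove that $v_j$ and $v_j'$ have a common neighbor in $S_{j-1}$ for $1\le j\le L-8$. For $j\le9$, take $v_{j-1}$. Suppose that $9\le j\le L-9$ and that $p\in S_{j-1}$ is a common neighbor of $v_j$ and $v'_j$. A geodesic from $v_0$ to $p$, followed by $v_j,\dots,v_L$, is an axis with at least eight edges on each side of $p$. Also $d(p,v'_{j+1})=2$.

By Lemma~\ref{lem:fork}, some common neighbor $w$ of $p$ and $v'_{j+1}$ lies on a path of length four from a vertex of $S_{j-3}$ to $v_{j+1}$. Since $w$ has neighbors in $S_{j-1}$ and $S_{j+1}$, it belongs to $S_j$. The position increases by one at each step of that path, so $w$ is adjacent to $v_{j+1}$. This completes the induction.

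Now let $u=v_j'\in J$. We have found a common neighbor of $u$ and $v_j$ at distance $j-1$ from $v_0$. Exchanging the ends of $\gamma$ gives one at distance $L-j-1$ from $v_L$. Joining these two vertices to the respective ends by geodesics proves the claim. In particular $d(u,v_j)\le2$, so every vertex of $Z$ is within distance three of $\gamma$.

\medskip\noindent\emph{Step 2: if $y\in Z$ and $11\le f(y)\le L-11$, then $B(y)\subseteq Z$.}

Choose $u\in J$ with $y\in B(u)$. Then $u=v_j'$ for an admissible axis, with $10\le j\le L-10$. Any $z\in B(y)\setminus B(u)$ is at distance two from $u$. By Lemma~\ref{lem:fork}, it has a neighbor in $I(v'_{j-2},v'_{j+2})\subseteq J$.

\medskip\noindent\emph{Step 3: every walk from $v_0$ to $v_L$ meets $Z\cap S_{11}$.}

Let $F$ be the set of edges between $Z\cap S_{11}$ and $Z\cap S_{12}$. Step 2 applies to both layers, since $L\ge23$. Consider a cycle of length at most five that contains an edge of $F$. By Step 2, at most one of its vertices lies outside $Z$, so each of its edges has an endpoint in $Z$. By Step 2 again, all its edges between $S_{11}$ and $S_{12}$ belong to $F$. The number of these edges is even, since they are the edges of the cycle with exactly one endpoint in $\{f\le11\}$.

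By Lemma~\ref{lem:ring}, every closed walk therefore uses $F$ an even number of times. The path $\gamma$ uses $F$ exactly once. Hence every walk from $v_0$ to $v_L$ uses $F$.

\medskip\noindent\emph{Step 4: conclusion.}

Given $x\in K$, choose geodesics from $v_0$ to $x$ and from $x$ to $v_L$. By Step 3, one of them contains a vertex $y\in Z\cap S_{11}$. If the second one does, then
\[
d(x,y)=d(x,v_L)-d(y,v_L)\le L-(L-11)=11 .
\]
In this case $x$ is within distance $14$ of $\gamma$, and $f(x)\le22$. If the first one does, then by Step 2 it remains in $Z$ from $y$ up to position $\min\{f(x),L-10\}$. In this case $x$ is within distance $13$ of $\gamma$. The two cases also show that
\begin{equation}\label{eq:tube}
S_j\subseteq Z\qquad\text{for }23\le j\le L-10 .
\end{equation}
Finally, $d(x,v_i)\le14$ implies $|f(x)-i|\le14$, so $d(x,v_{f(x)})\le28$. The triangle inequality gives \eqref{eq:distortion}.
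\end{proof}

We next describe the friendships inside and between the layers. The proof has to allow consecutive layers of very different sizes; see Remark~\ref{rem:alternate}.

\begin{theorem}[Long components are close to chains]\label{thm:layers}
There is an absolute constant $C$ with the following property. Let $K$ be a component of a Nash equilibrium network, with the notation of Definition~\ref{def:layers}. There is a concave function $\varphi:[0,L]\to[0,\infty)$ such that, whenever $k:=\min\{j,L-j\}\ge C$,
\begin{enumerate}[label=(\roman*)]
\item with $s_j=\min\{|S_j|,|S_{j+1}|\}$, all but at most $Cs_j/k$ agents of $S_j$ have at most $Cs_j/k$ enemies in $S_{j-1}\cup S_j\cup S_{j+1}$;
\item $\bigl|\,|S_j|+|S_{j+1}|-\varphi(j)\bigr|\le C\varphi(j)/k$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $j$ with $k\ge30$, and keep $J$ and $Z$ from the previous proof. Unprimed quantities refer to $\gamma$, and primed ones to an axis $\gamma'$. Put $m(\gamma')=\min\{t'_j,t'_{j+1}\}$ and $m=m(\gamma)$. Since $T_i\subseteq S_i$ for all $i$, we have $m\le s_j$. By \eqref{eq:ratio}, for all $i,i'\in[j-10,j+10]$ of equal parity,
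\begin{equation}\label{eq:window}
t'_{i'}\le2t'_i,\qquad e'_i\le\sigma'_i\le\Bigl(\frac2i+\frac2{L-i}\Bigr)t'_i\le\frac{6t'_i}{k}.
\end{equation}

\medskip\noindent\emph{Step 1: on any axis $\gamma'$, only $O(m(\gamma')/k)$ irregular agents have a trace that meets $[j-5,j+5]$.}

An agent with trace $\{a\}$ or $\{a,a+2\}$ is counted by $e'_{a-1}$ and by $e'_a$. An agent with trace $\{a,a+1\}$ is counted by $e'_{a-1}$ and by $e'_{a+2}$. So each agent in question is counted at an even index and at an odd index of $[j-10,j+10]$. Sum \eqref{eq:window} over the parity class that attains the minimum in $m(\gamma')$.

\medskip\noindent\emph{Step 2: if two axes $\gamma',\gamma''$ share a vertex at a position $i\in[j-3,j+3]$, then $m(\gamma'')\le16\,m(\gamma')$.}

Consider the axis that follows $\gamma'$ up to position $i$ and $\gamma''$ afterwards. It has the same values $t_{j-6},t_{j-5}$ as $\gamma'$, and the same values $t_{j+5},t_{j+6}$ as $\gamma''$. Apply the first inequality of \eqref{eq:window} four times.

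\medskip\noindent\emph{Step 3: neighborhoods of the vertices of $J$.}

Put $U_i=T_{i-1}\cup T_i\cup T_{i+1}$. We claim that, for an absolute constant $C_0$ and $\eta=C_0m/k$,
\begin{equation}\label{eq:twins}
|B(u)\sd U_i|\le\eta\qquad\text{if }u\in J\cap S_i\text{ and }|i-j|\le2 .
\end{equation}
By Step 1 of the previous proof, there are axes $\gamma'$ through $v_i$ and $\gamma''$ through $u$ that agree elsewhere. Step 2, applied at positions $i$ and $i+1$, shows that $m(\gamma')$ and $m(\gamma'')$ are $O(m)$.

If $w\in B(u)\sd B(v_i)$, its traces on $\gamma'$ and $\gamma''$ differ exactly in the element $i$. Both lie in $[i-2,i+2]$, and their sizes differ by one. So $w$ is irregular for at least one of the two axes, and Step 1 gives $|B(u)\sd B(v_i)|=O(m/k)$. The set $B(v_i)$ consists of $U_i$ and agents that are irregular for $\gamma$. Another use of Step 1 proves \eqref{eq:twins}.

\medskip\noindent\emph{Step 4: if also $k\ge9C_0$, then $|S_j\setminus T_j|\le9\eta$.}

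Let $x\in S_j\setminus T_j$. By \eqref{eq:tube}, $x\in B(u)$ for some $u\in J\cap S_i$ with $|i-j|\le1$. By Lemma~\ref{lem:local}, $B(x)$ contains at least half of $B(u)$. Since $|U_i|\ge t_j\ge m\ge9\eta$, we obtain from \eqref{eq:twins} that
\[
|B(x)\cap U_i|\ge\tfrac12(|U_i|-\eta)-\eta\ge\tfrac13|U_i|.
\]
On the other hand, \eqref{eq:twins} applies to every member of $U_i$, at its own position. The set $S_j\setminus T_j$ misses all the sets $T_\ell$, so each member of $U_i$ has at most $\eta$ neighbors in it. Counting edges shows that each of the three values of $i$ occurs for at most $3\eta$ agents $x$.

\medskip\noindent\emph{Step 5: conclusion.}

Let $k$ exceed a sufficiently large constant. Apply Step 4 at $j-1$, $j$ and $j+1$. By \eqref{eq:window}, the corresponding values of $m$ are within a factor of two of the value at $j$. Thus $|S_i\setminus T_i|=O(m/k)$ for $|i-j|\le1$. Together with \eqref{eq:twins} for $u\in T_j$, this proves (i).

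Interpolate $t$ linearly on the even indices, do the same on the odd indices, and let $\varphi$ be the sum of the two functions. It is nonnegative and concave on $[0,L]$ by Lemma~\ref{lem:concave}. By \eqref{eq:ratio},
\[
\varphi(j)=t_j+\tfrac12(t_{j-1}+t_{j+1})=(1+O(1/k))(t_j+t_{j+1}).
\]
Since $|S_j|+|S_{j+1}|=t_j+t_{j+1}+O(m/k)$, this proves (ii).
\end{proof}

To describe the whole population, we must also show that few agents sit near the two ends.

\begin{lemma}[Volume of balls]\label{lem:volume}
For every agent $v$ and integer $R\ge1$, at most $432^RD(v)$ agents are within distance $R$ of $v$.
\end{lemma}
\begin{proof}
We first show that, for each agent $u$, there is a measure $\nu_u$ on the agents, of total mass at most $216$, such that $\nu_u(B(z))\ge1$ whenever $d(u,z)\le2$.

Put $D=D(u)$ and $\delta=1/24$. Choose a maximal family $u,z_1,\dots,z_r$ of agents within distance two of $u$ whose sets $B(\cdot)$ pairwise share fewer than $\delta D$ elements. By Lemma~\ref{lem:local}, each $z_a$ is at distance exactly two from $u$. Let $W_a=B(u)\cap B(z_a)$ and take any $w_a\in W_a$. By \eqref{eq:two} and then \eqref{eq:edge},
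\[
|B(w_a)\sd(B(u)\cup B(z_a))|\le2\delta D,\qquad
D(z_a)\ge|B(w_a)\setminus B(z_a)|\ge(1-3\delta)D .
\]
For $a\ne b$, it follows that
\begin{align*}
|B(w_a)\cap B(w_b)|&\le(1+\delta+4\delta)D=\tfrac{29}{24}D,\\
|B(w_a)\cup B(w_b)|&\ge\bigl(1+2(1-3\delta)-3\delta-4\delta\bigr)D=\tfrac{59}{24}D .
\end{align*}
So $w_a$ and $w_b$ are neither equal nor adjacent. As they were arbitrary, the sets $W_a$ are disjoint, and $W_b$ misses $B(w_a)\cup B(z_a)$. If $r\ge3$, then \eqref{eq:two} gives $2|W_a|>|W_b|+|W_c|$ whenever $\{a,b,c\}=\{1,2,3\}$. Summing these inequalities gives a contradiction, so $r\le2$.

The union of $B(u),B(z_1),\dots,B(z_r)$ has at most $9D$ elements. By maximality, it meets $B(z)$ in at least $\delta D$ elements whenever $d(u,z)\le2$. We obtain $\nu_u$ by giving each of its elements mass $24/D$.

Now let $\nu^1$ be the unit mass at $v$, and define $\nu^{R+1}=\sum_u\nu^R(u)\,\nu_u$. The total mass of $\nu^R$ is at most $216^{R-1}$. We claim that $\nu^R(B(z))\ge1$ whenever $d(v,z)\le R$. This is clear for $R=1$. If $d(v,z)\le R+1$, choose $y\in B(z)$ with $d(v,y)\le R$. Every $u\in B(y)$ is within distance two of $z$, so $\nu^{R+1}(B(z))\ge\nu^R(B(y))\ge1$.

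Sum the claim over all $z$ with $d(v,z)\le R$. An agent $u$ contributes only if $d(v,u)\le R+1$, and it contributes at most $D(u)\le2^{R+1}D(v)$ times. The number of such $z$ is therefore at most $216^{R-1}2^{R+1}D(v)$.
\end{proof}

For the converse statements we need the utilities in a chain. By direct counting, they are
\begin{equation}\label{eq:chain}
\begin{aligned}
&a_{j-1}+a_j+a_{j+1}-2 &&\text{inside }A_j,\\
&a_j+a_{j+1}-a_{j-1}-a_{j+2}-2 &&\text{between }A_j\text{ and }A_{j+1},\\
&a_{j-2}+a_{j-1}+a_{j+1}+a_{j+2}-a_j-2 &&\text{between }A_{j-1}\text{ and }A_{j+1}.
\end{aligned}
\end{equation}
All other pairs are enemies with $P=0<M$, so their utility is positive.

\begin{theorem}[Characterization of the limit shapes]\label{thm:limit}
For a probability measure $\mu$ on $[0,1]$, the following statements are equivalent:
\begin{enumerate}[label=(\roman*)]
\item there is a sequence of components of Nash equilibrium networks, with diameters $L\to\infty$, such that the distribution of $f(x)/L$ for a uniformly chosen agent $x$ of the component converges weakly to $\mu$;
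\item $\mu$ has a concave density.
\end{enumerate}
When they hold, the networks can be chosen to be chains that are strict equilibria.
\end{theorem}
\begin{proof}
Assume (i). Take $C$ and $\varphi$ from Theorem~\ref{thm:layers}, put $\Phi=\max\varphi$, and fix an integer $R\ge C+1$. By \eqref{eq:distortion}, an agent with $\min\{f(x),L-f(x)\}\le R$ is within distance $R+56$ of $v_R$ or $v_{L-R}$. For large $L$, Theorem~\ref{thm:layers}(ii) gives $D(v_R)+D(v_{L-R})=O(\Phi)$. By Lemma~\ref{lem:volume}, there are only $O_R(\Phi)$ such agents.

Sum Theorem~\ref{thm:layers}(ii) over the remaining layers. Since $\varphi$ is unimodal, its sums differ from its integrals by $O(\Phi)$. Hence, uniformly in $a\in[0,1]$,
\[
|\{x:f(x)\le aL\}|=\frac12\int_0^{aL}\varphi+O(L\Phi/R)+O_R(\Phi).
\]
Concavity gives $\int_0^L\varphi\ge L\Phi/2$. Letting $L\to\infty$ and then $R\to\infty$, we see that the probability measures with densities proportional to $a\mapsto\varphi(aL)$ also converge to $\mu$. These densities are concave and bounded by two. A subsequence therefore converges pointwise on $(0,1)$ to a concave function, which is a density of $\mu$ by dominated convergence.

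Conversely, let $\rho$ be a concave density. We may redefine $\rho(0)=\rho(1)=0$ without losing concavity. For $L\ge3$ and $-1\le j\le L+1$, put
\[
\alpha_j=L^3\rho\Bigl(\frac{j+1}{L+2}\Bigr)+2(j+1)(L+1-j),\qquad a_j=\lfloor\alpha_j\rfloor .
\]
Then $a_{-1}=a_{L+1}=0$, and $a_j\ge8$ for $0\le j\le L$. So the first utility in \eqref{eq:chain} is positive. Concavity of $\rho$ gives $\alpha_j+\alpha_{j+1}-\alpha_{j-1}-\alpha_{j+2}\ge8$, so the second is at least four. For $1\le j\le L-1$, concavity gives $\alpha_{j\pm1}\ge\alpha_j/2$, and at least one of $a_{j-2},a_{j+2}$ is at least eight. So the third is at least four. The chain is thus a strict equilibrium of diameter $L$. For $v_0\in A_0$ we have $S_j=A_j$ for $j\ge2$, and the distribution of $f/L$ converges to $\mu$.
\end{proof}

\begin{remark}[Alternating layers]\label{rem:alternate}
Take a chain with $L\ge3$ that is an equilibrium, and add the same number of agents to every odd-numbered block. By \eqref{eq:chain}, it remains an equilibrium. Very large factions can therefore alternate with small groups of intermediaries. This is why Theorem~\ref{thm:layers}(ii) concerns sums of two consecutive layers.
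\end{remark}

\begin{lemma}[Cloning and padding]\label{lem:clone}
Consider a Nash equilibrium network without friendless agents.
\begin{enumerate}[label=(\roman*)]
\item Replace each agent by $q\ge2$ mutually friendly copies. A copy of $i$ and a copy of $j\ne i$ have utility $qu_{ij}+2(q-1)$, and two copies of the same agent have utility at least $2(q-1)$. Hence this \emph{$q$-fold cloning} is a strict equilibrium.
\item Adding a clique of new agents, all hostile to the old ones, preserves equilibrium. It preserves strictness if the clique has at least three members.
\end{enumerate}
\end{lemma}
\begin{proof}
In (i), each third agent is counted $q$ times, and each of the other $2(q-1)$ copies of $i$ and $j$ contributes $+1$ to the utility. Two copies of $i$ have $M=0$ and $P=qD(i)-2$. In (ii), the old utilities do not change, an old and a new agent have $P=0<M$, and two members of a new clique of size $r$ have utility $r-2$.
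\end{proof}

\begin{theorem}[Largest diameter]\label{thm:diam}
Every component of a Nash equilibrium network on $n$ agents has diameter at most $(12n)^{1/3}+1$. For $n\ge18$, some Nash equilibrium network has a component of diameter $\lfloor(12n)^{1/3}\rfloor-3$.
\end{theorem}
\begin{proof}
Take a geodesic of length $L\ge2$ and put $g_j=j(L-j)/2$. Then $2g_j-g_{j-2}-g_{j+2}=4$. By Lemma~\ref{lem:concave}, $t-g$ is concave on each parity class and nonnegative at its ends. Hence $t_j\ge g_j$, and
\[
n\ge\sum_{j=1}^{L-1}t_j\ge\frac{L^3-L}{12}\ge\frac{(L-1)^3}{12}.
\]

For the construction, let $L=\lfloor(12n)^{1/3}\rfloor-3\ge3$, and let $\ell$ be the even member of $\{L+1,L+2\}$. The numbers $a_j=(j+1)(\ell-j)/2$ for $0\le j\le L$ are positive integers. They satisfy $a_j+a_{j+1}-a_{j-1}-a_{j+2}\ge2$ for $0\le j<L$, and $a_{j-1}+a_{j+1}=2a_j-1\ge a_j+2$ for $0<j<L$. By \eqref{eq:chain}, the chain is an equilibrium. It has at most $\ell(\ell+1)(\ell+2)/12\le(L+3)^3/12\le n$ agents, and Lemma~\ref{lem:clone}(ii) accommodates the others.
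\end{proof}

\begin{remark}[Scope]
Every restriction on equilibria proved in this section follows from \eqref{eq:edge} alone, which says that no two friends want to separate. The restrictions therefore hold whatever rule governs the creation of friendships. They are statements about large societies, since a component of diameter at least $23$ has more than a thousand agents. We have not optimized the constants.
\end{remark}

\section{Dynamic analysis}

\begin{definition}[Influence dynamics \citep{CVB}]
At each step a pair $\{i,j\}$ is drawn independently from a fixed distribution that gives positive probability to every pair. If $P_{ij}\ne M_{ij}$, then $x_{ij}$ is set to the sign of $P_{ij}-M_{ij}$. Otherwise nothing changes.
\end{definition}

The static theorems now describe every outcome of the dynamics. Part (ii) below shows that long chains are not fragile outcomes. Its proof follows the argument of \citet{CSZPT} for the jammed state with three cliques.

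\begin{theorem}[Outcomes of the influence dynamics]\label{thm:dyn}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item From every initial network, the dynamics stops in finite time with probability one. Every component of the final network satisfies Theorems~\ref{thm:line} and~\ref{thm:layers} and the upper bound of Theorem~\ref{thm:diam}.
\item Let $G$ be a strict Nash equilibrium network on $n_0$ agents, none of them friendless, such as a chain from Theorem~\ref{thm:limit}. Let $G_q$ be its $q$-fold cloning. If the initial network differs from $G_q$ in fewer than $q/4$ appraisals at each agent, the dynamics converges to $G_q$ with probability one. This condition holds with probability tending to one as $q\to\infty$ if the appraisals of $G_q$ are reversed independently with a fixed probability $\varepsilon<1/(4n_0)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Convergence to a Nash equilibrium network is due to \citet{CVB}: each change lowers the nonnegative integer $\Cd$, and every pair is drawn infinitely often with probability one. This gives (i).

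By Lemma~\ref{lem:clone}, all utilities in $G_q$ are at least $q$. A third agent contributes $-1$, $0$ or $1$ to $P_{ij}-M_{ij}$. Under the condition in (ii), fewer than $q/2$ of these contributions differ from those in $G_q$. So $P_{ij}-M_{ij}$ has the same sign as in $G_q$. Each update therefore gives the selected pair its appraisal in $G_q$ and preserves the condition. Once every pair has been drawn, the network is $G_q$. Under the random perturbation, the number of errors at an agent is binomial with mean at most $\varepsilon n_0q$. Hoeffding's inequality and a union bound give the last claim.
\end{proof}

For instance, the initial friendships may come from proximity in a space of any dimension. By part (i), at most one dimension survives in each final component.

\section{Additional discussion and results}

\subsection{Connection to optimization and energy functions}

The function $\Cd$ has at most $n^n$ global minima, one for each partition of the agents. Its local minima are far more numerous. The following construction stores an almost arbitrary sign matrix in a component of diameter two.

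\begin{theorem}[Number of equilibria]\label{thm:count}
There are at least $2^{n^2/64-O(n)}$ strict Nash equilibrium networks on $n$ agents. Hence the numbers of equilibria and of strict equilibria are both $2^{\Theta(n^2)}$. For an absolute constant $\varepsilon>0$, all but a fraction $2^{-\Omega(n^2)}$ of the networks in either class differ in more than $\varepsilon n^2$ appraisals from every network with clustering balance.
\end{theorem}
\begin{proof}
Let $Y$ be an $m\times m$ sign matrix in which any two rows, and any two columns, agree in at least two places and disagree in at least two places. A uniformly random sign matrix fails this condition with probability at most $2m^2(m+1)2^{-m}$. So there are at least $2^{m^2-1}$ choices for large $m$.

Create two agents $(r,+1),(r,-1)$ for each row $r$ and two agents $(c,+1),(c,-1)$ for each column $c$. The two agents of a row or column are \emph{partners}, and partners are enemies. All other pairs of row agents are friends, as are all other pairs of column agents. The appraisal between $(r,\alpha)$ and $(c,\beta)$ is $\alpha\beta Y_{rc}$. Thus each agent is friends with exactly one of any two partners on the opposite side. We claim that the counts are as follows.
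\begin{equation}\label{eq:table}
\begin{array}{l|cccc}
\text{pair} & x & P & M & \lambda\\ \hline
\text{partners} & -1 & 2m-2 & 2m & 0\\
\text{same side, not partners} & +1 & 2m-4+A & 2+2(m-A) & A\\
\text{opposite sides, friends} & +1 & 2m-2 & 2m-2 & 2\\
\text{opposite sides, enemies} & -1 & 2m-2 & 2m & 0
\end{array}
\end{equation}
For $(r,\alpha)$ and $(r',\alpha')$, the number $A$ counts the columns $c$ with $\alpha Y_{rc}=\alpha'Y_{r'c}$. It is defined likewise for column agents, and always $A\ge2$.

Two partners are both friends with the rest of their side and disagree about every agent of the other side. This gives the first line. In the second line, the pair's own side contributes $2m-4$ to $P$ and two to $M$. Each of the $A$ agreements contributes one to $P$ and one to $\lambda$, and each disagreement contributes two to $M$. For a pair $i,j$ on opposite sides, each of the other $2m-2$ rows and columns contributes one to $P$ and one to $M$. The partners of $i$ and $j$ count towards $\lambda$ if $x_{ij}=+1$, and towards $M$ otherwise.

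The four utilities are therefore $2$, $3A-6$, $0$ and $2$, so the network is an equilibrium. Its twofold cloning is a strict equilibrium on $8m$ agents, and it determines $Y$. Taking $m=\lfloor(n-3)/8\rfloor$ and padding by Lemma~\ref{lem:clone} proves the lower bound. The upper bound is the number $2^{\binom n2}$ of all networks.

Finally, at most $n^n(e/\varepsilon)^{\varepsilon n^2}$ networks are within $\varepsilon n^2$ changes of clustering balance. For a sufficiently small $\varepsilon$ and large $n$, this is at most $2^{n^2/100}$.
\end{proof}

\begin{theorem}[Largest dissonance]\label{thm:worst}
Every Nash equilibrium network satisfies $\Cd\le2n^3/27$. The maximum of $\Cd$ over Nash equilibrium networks is $(4/9+o(1))\binom n3$.
\end{theorem}
\begin{proof}
Let $\Delta_k$ count the triads with exactly $k$ friendships, so that $\Cd=\Delta_2$. Summing $u_{ij}\ge0$ over friends gives $3\Delta_3\ge2\Delta_2$. Summing over enemies gives $2\Delta_1\ge\Delta_2$. If agent $i$ has $d_i$ friends, then
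\[
\sum_i\binom{d_i}2=\Delta_2+3\Delta_3\ge3\Cd,\qquad
\sum_id_i(n-1-d_i)=2\Delta_1+2\Delta_2\ge3\Cd .
\]
Combining these with weights $1/3$ and $2/3$ gives $3\Cd\le\sum_i(\frac23nd_i-\frac12d_i^2)\le\frac29n^3$.

For sharpness we use the classical symplectic graph. The agents are the $n_s=(3^{2s}-1)/2$ one-dimensional subspaces of $\mathbb F_3^{2s}$. Two are friends if they are not orthogonal under a fixed nondegenerate alternating form. Each agent has $3^{2s-1}$ friends. Distinct agents define independent linear functionals, so they have $P=2\cdot3^{2s-2}$ common friends. It follows that $M=P$ for enemies and $M=P-2$ for friends, so the network is an equilibrium. There are $(\frac16+o(1))n_s^2$ pairs of enemies, each in $P=(\frac49+o(1))n_s$ dissonant triads. Hence $\Cd=(\frac2{27}+o(1))n_s^3$. For general $n$, choose $n_s$ of order $\sqrt n$, take the $\lfloor n/n_s\rfloor$-fold cloning, and pad.
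\end{proof}

If appraisals are independently positive with probability $p$, the expected fraction of dissonant triads is $3p^2(1-p)$, whose maximum is also $4/9$. An equilibrium can thus be as dissonant as the worst such random network.

\subsection{Connection to other triadic utilities}

A utility that adds up symmetric contributions of third agents, and changes sign with the appraisal, has the form $x_{ij}(aP_{ij}+bM_{ij}+c\lambda_{ij})$. Suppose that every network with clustering balance is an equilibrium. Testing the balanced networks on three agents gives $c=0$ and $a\ge0\ge b$. If $ab\ne0$, the utility is a positive multiple of
\[
u^\omega_{ij}=x_{ij}(P_{ij}-\omega M_{ij}),\qquad\omega>0 .
\]
The game of Definition~\ref{def:game} is the case $\omega=1$, which turns out to be critical.

\begin{theorem}[Other weights]\label{thm:weights}
Consider the networks with $u^\omega_{ij}\ge0$ for all pairs.
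\begin{enumerate}[label=(\roman*)]
\item If $\omega>1$, the diameter $L$ of each component satisfies $L+1<\pi/\arccos\frac{1+\omega}{2\omega}$.
\item Let $\omega<1$ and let $\Gamma$ be any finite connected graph. Some such network has agents $y_p$, indexed by the vertices of $\Gamma$, such that the sets $B(y_p)$ cover all agents and $d_\Gamma(p,p')\le d(y_p,y_{p'})\le2d_\Gamma(p,p')$ for all $p,p'$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) We may assume $L\ge1$. Along a geodesic of length $L$, put $c_i=|B(v_i)\cap B(v_{i+1})|$ for $0\le i<L$, and $c_{-1}=c_L=0$. As in Lemma~\ref{lem:ring},
\[
c_{i-1}+c_{i+1}\le|B(v_i)\cup B(v_{i+1})|<(1+1/\omega)c_i .
\]
Multiplying by $\sin\frac{\pi(i+1)}{L+1}$ and summing gives $2\cos\frac\pi{L+1}<1+1/\omega$.

(ii) Replace each vertex $p$ of $\Gamma$ by a clique of $q$ agents, one of which is $y_p$. For each edge of $\Gamma$, add a \emph{broker} who is friends with the two cliques at its ends. If $\omega<1/2$, brokers of incident edges are also friends. All other pairs are enemies.

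Up to errors $O_\Gamma(1)$, the pair $(P,M)$ equals $(q,0)$ inside a clique, $(q,q)$ between a broker and one of its cliques, and $(q,2q)$ between brokers of incident edges. The last value is exact when $\omega\ge1/2$. Every remaining pair has $P=O_\Gamma(1)$ and $M\ge2q-2$. So all utilities are nonnegative for large $q$. For $p\ne p'$, the distance $d(y_p,y_{p'})$ is $2d_\Gamma(p,p')$ if $\omega\ge1/2$, and $d_\Gamma(p,p')+1$ otherwise.
\end{proof}

\subsection{Connection to structural balance theory}

With all four of Heider's rules in force, the utility becomes
\[
\tilde u_{ij}=x_{ij}\sum_{k\ne i,j}x_{ik}x_{kj}=x_{ij}(P_{ij}-M_{ij}+\lambda_{ij}).
\]
A \emph{strict jammed state} is a network without structural balance in which $\tilde u_{ij}>0$ for all pairs \citep{AKR,MSK}.

\begin{theorem}[Number of jammed states]\label{thm:heider}
The number of strict jammed states on $n$ agents is at least $2^{n^2/64-O(n)}$, and hence is $2^{\Theta(n^2)}$. For an absolute constant $\varepsilon>0$, all but a fraction $2^{-\Omega(n^2)}$ of them differ in more than $\varepsilon n^2$ appraisals from every union of mutually hostile cliques.
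\end{theorem}
\begin{proof}
We use the networks from the proof of Theorem~\ref{thm:count}. By \eqref{eq:table}, the four values of $\tilde u$ are $2$, $4A-6$, $2$ and $2$, and all are at least two. After twofold cloning, copies of distinct agents have utility $2\tilde u+2\ge6$.

Write $n=8m+r$ with $-4\le r\le3$, and fix $|r|$ of the original agents. Remove one copy of each if $r<0$, and add one if $r>0$. Each such operation changes the utility between copies of distinct agents by one, so these utilities remain at least two. Two copies of the same agent have utility $n-2$. The resulting network still determines $Y$. Since only $2^{n-1}$ networks have structural balance, the lower bound follows. The last assertion is proved as in Theorem~\ref{thm:count}.
\end{proof}

\section{Conclusion}

Davis' theorem describes the global minima of cognitive dissonance as unions of cliques. We have shown that, on a large scale, the local minima are unions of segments, and that the limiting populations of long segments are exactly the concave ones. This holds for every outcome of the influence dynamics. At small distances there is much more freedom, and both clustering balance and structural balance have $2^{\Theta(n^2)}$ local minima.

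We do not know the best constant in Theorem~\ref{thm:line}, nor the leading constants in the exponents of Theorems~\ref{thm:count} and~\ref{thm:heider}. Our counts also do not say how often the dynamics selects the equilibria that they count. Finally, it would be interesting to know whether the directed notions of balance impose a comparable geometry on their local minima.

\end{document}
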